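# A MÜNTZ THEOREM FOR THE MOMENT CONSTRAINTS OF BIVARIATE SPECTRAL MEASURES

Claude

*Autonomous unpublished manuscript*

Let $F$ be a continuous bivariate distribution function. At a finite threshold, the angular measure of the exceedances in $L_p$ norm generally violates the two moment constraints that a spectral measure must obey. We determine what information these violations contain. Let $\mathcal P\subset[1,\infty)$ satisfy $\sum_{p\in\mathcal P}1/p=\infty$. Then $F$ has a spectral measure if and only if, for every $p\in\mathcal P$, the violations have convergent integrals with respect to the logarithm of the threshold. The integrals are entropies of the spectral measure, and they determine it. The violations themselves vanish in the limit for all $p\in\mathcal P$ if and only if all subsequential tail limits of $F$ are homogeneous. This is also exactly when the empirical spectral measure and the maximum empirical likelihood estimator agree asymptotically, for all $p\in\mathcal P$ and all intermediate sequences. Both characterizations fail whenever $\sum_{p\in\mathcal P}1/p<\infty$. They also fail in every dimension above two, even if all $L_p$ norms are used.

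**1. Introduction.** The tail dependence of a bivariate distribution in a max-domain of attraction is described by a spectral measure [de Haan and Resnick (1977)]. There is one version $\Phi_p$ of this measure for each $L_p$ norm, and each version satisfies two moment constraints. The empirical spectral measure of Einmahl, de Haan and Piterbarg (2001) does not satisfy them. Einmahl and Segers (2009) defined that estimator for all $p\in[1,\infty]$ and repaired it by reweighting, which gives the maximum empirical likelihood estimator (MELE). A Euclidean variant is due to de Carvalho et al. (2013).

In this line of work a spectral measure is assumed to exist, and the violation of the constraints is an error to be removed. We ask the converse question. Suppose that nothing is known about $F$, and that for each norm and each threshold we are told only by how much the two constraints are violated. Can we decide whether $F$ has a spectral measure, and can we find it?

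Both answers are yes, provided that the exponents satisfy Müntz's condition $\sum 1/p=\infty$. Our main results are of three kinds.

- *Characterization.* Vanishing violations characterize asymptotic homogeneity of the tail, and convergence of their integrals characterizes the existence of a spectral measure. The values of the integrals determine that measure. No smoothness is assumed, and tail independence and complete tail dependence are included.
- *Sharpness.* Müntz's condition and the restriction to two dimensions are both necessary.
- *Estimation.* The difference between the two estimators of Einmahl and Segers (2009) detects every failure of asymptotic homogeneity. If a spectral measure exists, the empirical violations alone estimate it consistently. We do not obtain rates of convergence.

The closest earlier results are the Cramér–Wold theorems for regular variation of Basrak, Davis and Mikosch (2002), Hult and Lindskog (2006) and Boman and Lindskog (2009). They use the tails of linear combinations in a continuum of directions and rest on the injectivity of the Radon transform. Molchanov and Nagel (2018) identify a law, up to zonoid equivalence, from the expectations of one $L_p$ norm under all coordinate weights. Here there are no directions or weights: only the exponent varies, and countably many exponents suffice. Our method also yields a Cramér–Wold theorem for $L_p$ norms, which recovers the ordered pair of coordinates at every positive tail index. For a direct test of the extreme-value condition, see Einmahl, de Haan and Li (2006).

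Müntz's condition also decides whether the $L_p$ norms of a single function determine its distribution [Klun (2020), Erdélyi (2020)]. There one can take $p$th powers and apply the classical theorem. This is impossible for a random vector, since the $p$th root lies inside an expectation. We use Möbius inversion and a contraction argument instead. Proving completeness by Möbius inversion is an old idea; see Hille and Szász (1936) and Szász (1947).

Section 2 introduces the notation. The probabilistic results are stated in Section 3 and the statistical ones in Section 4. Section 5 contains examples, and Sections 6 and 7 contain the proofs.

**2. Spectral measures at finite thresholds.** Let $(X_1,X_2)$ have a continuous distribution function $F$ with marginals $F_1,F_2$. The variables $Z_j=1/\{1-F_j(X_j)\}$ are standard Pareto. On $\mathbb E=[0,\infty]^2\setminus\{(0,0)\}$ put
$$\mu_s=s\Pr[Z/s\in\cdot\,],\qquad s>0.$$
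We write $\mu(h)$ for $\int h\,d\mu$, and $\mu^c=c\mu(c\,\cdot)$. A measure $\mu$ is *standardized* if $\mu(z_j\ge x)=1/x$ for $x\in(0,\infty]$ and $j=1,2$. It is *homogeneous* if $\mu^c=\mu$ for all $c>0$. An *exponent measure* has both properties.

Every sequence $s_n\to\infty$ has a subsequence along which $\mu_{s_n}$ converges vaguely to a standardized measure. We call these measures the *tail limits* of $F$. The convergence extends to bounded functions that vanish near the origin and are continuous almost everywhere with respect to the limit. Since $(\mu_s)^c=\mu_{cs}$, if $\mu$ is a tail limit, then so is $\mu^c$.

We say that $F$ is *asymptotically homogeneous* if all its tail limits are homogeneous. We say that $F$ *has a spectral measure* if it has only one tail limit $\mu$, which is then homogeneous. The latter is the dependence part of the max-domain of attraction condition.

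For $p\in[1,\infty]$, let
$$w_p(\theta)=(w_{1,p}(\theta),w_{2,p}(\theta))=\frac{(\sin\theta,\cos\theta)}{\|(\sin\theta,\cos\theta)\|_p},\qquad\theta\in[0,\pi/2].$$
An exponent measure $\mu$ is the image of $r^{-2}\,dr\,\Phi_p(d\theta)$ under $(r,\theta)\mapsto rw_p(\theta)$. Its spectral measure $\Phi_p$ satisfies the moment constraints
$$\int w_{j,p}\,d\Phi_p=1,\qquad j=1,2.\tag{2.1}$$

For arbitrary $F$, define the *moment defect*
$$D_{j,p}(s)=s\Pr[Z_j\ge s]-sE\Big[\frac{Z_j}{\|Z\|_p}\mathbf 1(\|Z\|_p\ge s)\Big].\tag{2.2}$$
For $s\ge1$ the first term equals one. Hence $D_{j,p}(s)$ is the amount by which the measure $s\Pr[\|Z\|_p\ge s,\ \arctan(Z_1/Z_2)\in\cdot\,]$ misses (2.1). The *accumulated defect* is
$$A_{j,p}(s)=\int_0^sD_{j,p}(u)\,\frac{du}{u}.$$
By Fubini's theorem,
$$A_{j,p}(s)=\mu_s(h_{j,p}),\qquad h_{j,p}(z)=z_j\wedge1-\frac{z_j}{\|z\|_p}(\|z\|_p\wedge1).\tag{2.3}$$
The function $h_{j,p}$ is continuous on $[0,\infty)^2\setminus\{(0,0)\}$, takes values in $[0,1]$ and vanishes for $\|z\|_p\le1$. Integration along a ray gives
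$$\int_0^\infty h_{j,p}(rw)\,r^{-2}\,dr=w_j\log(\|w\|_p/w_j),\tag{2.4}$$
where the right-hand side is zero if $w_j=0$. For an exponent measure $\mu$ we therefore have
$$\mu(h_{j,p})=H_j(p):=\int w_{j,p}\log(1/w_{j,p})\,d\Phi_p.\tag{2.5}$$

Finally, we call $\mathcal P\subset[1,\infty)$ a *Müntz set* if $\sum_{p\in\mathcal P}1/p=\infty$. Examples are the positive integers, the primes and every infinite bounded set.

**3. Converses of the moment constraints.** An exponent measure satisfies the constraints at every threshold. Our first result says that no other measure does.

THEOREM 3.1. *Let $\mathcal P$ be a Müntz set.*

(i) *A standardized measure $\mu$ on $\mathbb E$ is homogeneous if and only if*
$$s\int_{\{\|z\|_p\ge s\}}\frac{z_j}{\|z\|_p}\,\mu(dz)=1\qquad\text{for all }s>0,\ p\in\mathcal P,\ j=1,2.\tag{3.1}$$

(ii) *A continuous bivariate $F$ is asymptotically homogeneous if and only if $D_{j,p}(s)\to0$ as $s\to\infty$ for all $p\in\mathcal P$ and $j=1,2$.*

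Asymptotic homogeneity still allows $\mu_s$ to drift slowly between different exponent measures. The accumulated defects detect such a drift. The following is our main result.

THEOREM 3.2. *Let $\mathcal P$ be a Müntz set. A continuous bivariate $F$ has a spectral measure if and only if $A_{j,p}(s)$ converges as $s\to\infty$ for all $p\in\mathcal P$ and $j=1,2$. In that case, as an improper integral,*
$$\int_0^\infty D_{j,p}(s)\,\frac{ds}{s}=H_j(p),\qquad p\in[1,\infty],\ j=1,2.\tag{3.2}$$
*Moreover, the numbers $H_j(p)$, for $p\in\mathcal P$ and $j=1,2$, determine the spectral measure.*

Thus the total violation over all thresholds does not depend on the body of the distribution. Identity (3.2) is the elementary part of the theorem. It is related to the known fact that, at tail index one, the centre of a sum depends on the joint law of the summands [Chen and Shepp (1983), Puccetti et al. (2019)]. The substance lies in the converse and in the uniqueness.

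The next result concerns the norms alone. For $Y$ in $[0,\infty)^2$, write $Y^*=(Y_1\vee Y_2,Y_1\wedge Y_2)$.

THEOREM 3.3. *Let $\mathcal P$ be a Müntz set and $Y$ a random vector in $[0,\infty)^2$.*

(i) *The one-dimensional laws of $\|Y\|_p$, $p\in\mathcal P$, determine the law of $Y^*$.*

(ii) *Let $V$ be regularly varying with index $-\alpha<0$. Suppose that $\Pr[\|Y\|_p>s]/V(s)\to c_p\in(0,\infty)$ for every $p\in\mathcal P$. Then $\Pr[Y^*/s\in\cdot\,]/V(s)$ converges vaguely to a measure that is homogeneous of order $-\alpha$ and is determined by $\alpha$ and the $c_p$.*

In particular, the total masses $\Phi_p([0,\pi/2])$, $p\in\mathcal P$, determine the symmetrization of a spectral measure about $\pi/4$.

The assumptions of Theorems 3.1 and 3.2 cannot be relaxed in either of two directions.

THEOREM 3.4. *Let $\mathcal P\subset[1,\infty)$ satisfy $\sum_{p\in\mathcal P}1/p<\infty$.*

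(i) *There exist a continuous bivariate $F$ and a number $s_0$ such that $D_{j,p}(s)=0$ for all $s\ge s_0$, $p\in\mathcal P\cup\{\infty\}$ and $j=1,2$, although no tail limit of $F$ is homogeneous.*

(ii) *There are two distinct exponent measures with the same $H_j(p)$ for all $p\in\mathcal P\cup\{\infty\}$ and $j=1,2$.*

The definitions of Section 2 carry over to dimension $d$, with $z/\|z\|_p$ in place of the angle.

THEOREM 3.5. *Let $d\ge3$.*

(i) *There exist a continuous $d$-variate $F$ and a number $s_0$ such that $D_{j,p}(s)=0$ for all $s\ge s_0$, $p\in[1,\infty]$ and $j\le d$, although no tail limit of $F$ is homogeneous.*

(ii) *There is a continuous, exchangeable, asymptotically homogeneous $F$ without a spectral measure for which $A_{j,p}(s)$ converges for all $p\in[1,\infty]$ and $j\le d$.*

REMARK 3.6. The spectral measure can be recovered explicitly. Let $\sigma_j$ be the image of $w_{j,p}\Phi_p$ under $\theta\mapsto\tan\theta\wedge\cot\theta$. It is a probability measure on $[0,1]$ that does not depend on $p$, and the pair $(\sigma_1,\sigma_2)$ determines $\mu$. With $\mathfrak m$ the Möbius function,
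$$\int(t^p-t^{2p})\,\sigma_j(dt)=p\sum_{l\ge1}\mathfrak m(l)\{H_j(lp)-H_j(\infty)\},\qquad 1\le p<\infty.$$
This follows from (6.3) and (6.7) below. For an atom at $\pi/4$ the formula needs $\sum\mathfrak m(l)/l=0$, which is equivalent to the prime number theorem. The proofs of the theorems do not use that fact.

**4. Empirical moment defects.** Take a random sample of size $n$ from a continuous $F$. Let $R_{ij}$ be the marginal ranks and $\hat Z_{ij}=n/(n+1-R_{ij})$. A sequence $k=k_n\in[1,n]$ is *intermediate* if $k\to\infty$ and $k/n\to0$.

Put $I=\{i:\|\hat Z_i\|_p\ge n/k\}$ and $\Theta_i=\arctan(\hat Z_{i1}/\hat Z_{i2})$. The empirical spectral measure is $\hat\Phi_p=k^{-1}\sum_{i\in I}\delta_{\Theta_i}$. Let $f=w_{1,p}-w_{2,p}$. The MELE of Einmahl and Segers (2009) is
$$\tilde\Phi_p=\tilde Q_p\Big/\int w_{2,p}\,d\tilde Q_p,\qquad\tilde Q_p=\sum_{i\in I}q_i\delta_{\Theta_i},$$
where the weights $q_i>0$ maximize $\prod q_i$ subject to $\sum q_i=1$ and $\sum q_if(\Theta_i)=0$. If no positive weights are feasible, we set $\tilde Q_p=\delta_{\pi/4}$. In either case $\tilde\Phi_p$ satisfies (2.1).

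THEOREM 4.1. *Let $\mathcal P$ be a Müntz set. A continuous bivariate $F$ is asymptotically homogeneous if and only if*
$$\tilde\Phi_p(g)-\hat\Phi_p(g)\xrightarrow{\Pr}0$$
*for every $p\in\mathcal P$, every $g\in C[0,\pi/2]$ and every intermediate sequence.*

Next, let $\hat D_{j,p}$ be (2.2) computed under the empirical law of $\hat Z_1,\dots,\hat Z_n$. For integer $k\le n$, the value $\hat D_{j,p}(n/k)=1-\hat\Phi_p(w_{j,p})$ is the violation that the MELE removes. Put
$$\hat A_{j,p}=\int_0^{n/k}\hat D_{j,p}(u)\,\frac{du}u.$$
For a countable Müntz set $\{p_1,p_2,\dots\}$, let $\check\Phi_1$ be a measurable minimizer of
$$\sum_{m\ge1}2^{-m}\sum_{j=1}^2|\hat A_{j,p_m}-H_j(p_m)|\tag{4.1}$$
over all $L_1$ spectral measures, where $H_j$ is evaluated at the candidate measure.

THEOREM 4.2. *For every continuous bivariate $F$, every intermediate sequence, every $p\in[1,\infty]$ and $j=1,2$, we have $\hat A_{j,p}-A_{j,p}(n/k)\xrightarrow{\Pr}0$. If $F$ has a spectral measure, then $\check\Phi_1\to\Phi_1$ weakly in probability.*

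**5. Examples.**

EXAMPLE 5.1 (Values of the total violation). Tail independence gives $H_j(p)=0$, and complete tail dependence gives $H_j(p)=(\log2)/p$. For the bivariate Cauchy distribution on $(0,\infty)^2$, the measure $\Phi_2$ is Lebesgue measure, so $H_j(2)=1-\log2$.

For finite $p$, the integrand in (2.5) is positive on $(0,\pi/2)$. Hence, if $F$ has a spectral measure, the positive and negative defects cancel exactly if and only if $F$ is tail independent.

EXAMPLE 5.2 (A convergent MELE without a spectral measure). Fix $p<\infty$. Put $\omega=\pi p/\log2$ and $g(s)=1+(1+\omega)^{-1}\cos(\omega\log s)$, so that $g(s)/s$ is decreasing. Define $\mu$ by
$$\mu(\|z\|_p\ge s,\ \theta\in B)=\frac{g(s)}s\Phi(B),\qquad\Phi=\tfrac12\delta_0+\tfrac12\delta_{\pi/2}+2^{1/p-1}\delta_{\pi/4}.$$
The measure $\Phi$ satisfies (2.1). Since $g(x)+g(2^{1/p}x)=2$, the measure $\mu$ is standardized.

Let $Y$ have as its law the restriction of $\mu$ to a set $\{\|z\|_p\ge s_0\}$ of mass one. Lemma 6.4(b) gives an $F$ whose tail limits are the measures $\mu^c$, none of which is homogeneous. All of them have the same normalized angular law. By (7.1) and Lemma 7.1, $\tilde\Phi_p\to\Phi$ weakly in probability for every intermediate sequence. So the MELE gives no warning, whereas $D_{j,p}(s)=1-g(s)+o(1)$ does.

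**6. Proofs of Theorems 3.1–3.5.** Put
$$\lambda_p(t)=p^{-1}\log(1+t^p),\qquad T(z)=\Big(\log\|z\|_\infty,\ \frac{z_1\wedge z_2}{z_1\vee z_2}\Big).$$
If $T(z)=(x,t)$, then $\log\|z\|_p=x+\lambda_p(t)$. The key step is the following uniqueness result.

LEMMA 6.1. *Let $\mathcal P$ be a Müntz set. Let $\nu_1,\nu_2,\dots$ be complex measures on $(0,1]$ with total variations $\|\nu_r\|\le C\Omega^r$ for some $C,\Omega\ge1$. Suppose that, for every $r\ge0$, the function*
$$M_r(p)=\sum_{q\ge1}\frac1{q!}\int\lambda_p^q\,d\nu_{r+q}$$
*is constant on $\mathcal P$. Then $\nu_r=0$ for all $r\ge1$.*

PROOF. A. For $t\in(0,1]$, the function $p\mapsto\lambda_p(t)$ is holomorphic on $\{\operatorname{Re}p>1/2\}$. If $|p|\log(1/t)\le1$, then $\operatorname{Re}t^p>0$. Otherwise $|t^p|\le e^{-1/(2|p|)}\le1-1/(4|p|)$. In both cases $|1+t^p|\ge1/(4|p|)$, so
$$|\lambda_p(t)|\le\{\pi/2+\log(4|p|)\}/|p|.$$
Hence $M_r$ is bounded and holomorphic on this half-plane. A Müntz set violates the Blaschke condition there, so $M_r$ is constant. Letting $p\to\infty$ along the real axis gives $M_r\equiv0$.

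From now on $p\ge1$ is real. Put
$$G_r(p)=\int\log(1+t^p)\,d\nu_r,\qquad L_r(p)=\int t^p\,d\nu_r.$$
The identity $M_{r-1}=0$ reads
$$G_r(p)=-\sum_{q\ge2}\frac{p^{1-q}}{q!}\int\log^q(1+t^p)\,d\nu_{r+q-1}.\tag{6.1}$$
Therefore
$$|G_r(p)|\le Ce^\Omega\Omega^r/p.\tag{6.2}$$
Since $G_r(p)\to\nu_r(\{1\})\log2$, the measure $\nu_r$ has no atom at $1$. It follows that $L_r(p)\to0$ as $p\to\infty$.

B. For $0\le t<1$, Möbius inversion gives $\sum_l\mathfrak m(l)l^{-1}\log(1-t^l)=-t$. As $1+t^l=(1-t^{2l})/(1-t^l)$, we obtain
$$\sum_{l\ge1}\frac{\mathfrak m(l)}l\log(1+t^l)=t-t^2.\tag{6.3}$$
We have $|\sum_{l\le N}\mathfrak m(l)/l|\le1$ for all $N$ [Apostol (1976), Theorem 3.13], and $\log(1+t^l)$ is nonincreasing in $l$. By Abel summation, the partial sums in (6.3) are bounded by $\log2$. Dominated convergence yields
$$L_r(p)-L_r(2p)=\sum_{l\ge1}\frac{\mathfrak m(l)}lG_r(lp).$$
Summing over $p,2p,4p,\dots$ and using $2\sum l^{-2}<4$, we find, for every $p_0\ge1$,
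$$\sup_{p\ge p_0}p|L_r(p)|\le4\sup_{p\ge p_0}p|G_r(p)|.\tag{6.4}$$
Fix $p_0>9\Omega$. By (6.2) and (6.4),
$$N:=\sup_{r\ge1}\,\sup_{p\ge p_0}p\,\Omega^{-r}|L_r(p)|<\infty.$$

C. Write $\log^q(1+x)=\sum_lc_{q,l}x^l$. The $|c_{q,l}|$ are the Taylor coefficients of $\{-\log(1-x)\}^q$, so
$$\sum_l\frac{|c_{q,l}|}l=\int_0^\infty\frac{v^q}{e^v-1}\,dv\le2\,q!.$$
Integrate the series of $\log^q(1+\varepsilon t^p)$ term by term and let $\varepsilon\uparrow1$. For $p\ge p_0$ this gives
$$\Big|\int\log^q(1+t^p)\,d\nu_r\Big|\le\sum_l|c_{q,l}|\,|L_r(lp)|\le2\,q!\,N\Omega^r/p.$$
Inserting this in (6.1), we get
$$p|G_r(p)|\le2N\Omega^r\sum_{q\ge2}(\Omega/p_0)^{q-1}=\frac{2\Omega}{p_0-\Omega}N\Omega^r.$$
By (6.4), $N\le8\Omega N/(p_0-\Omega)$, which forces $N=0$. All moments of $t^{p_0}\nu_r(dt)$ therefore vanish, and $\nu_r=0$. □

We record one consequence. For a Müntz set $\mathcal P$, a complex number $\zeta\ne0$ and a complex measure $\nu$ on $[0,1]$,
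$$\int e^{\zeta\lambda_p}\,d\nu=0\ \text{ for all }p\in\mathcal P\quad\Longrightarrow\quad\nu=0.\tag{6.5}$$
Indeed, $\lambda_p(0)=0$, so Lemma 6.1 applies to the restrictions of $\nu_r=\zeta^r\nu$ to $(0,1]$. The hypothesis then also gives $\nu(\{0\})=0$.

LEMMA 6.2. *Let $\mathcal P$ be a Müntz set, $\alpha\ge0$, and $\rho$ a Borel measure on $\mathbb R\times[0,1]$. Suppose that, for every $p\in\mathcal P$, the image of $\rho$ under $(x,t)\mapsto x+\lambda_p(t)$ is $b_pe^{-\alpha y}\,dy$ with $b_p<\infty$. Then $\rho(dx,dt)=e^{-\alpha x}\,dx\,\sigma(dt)$ for a finite measure $\sigma$.*

PROOF. Put $\bar\rho=e^{\alpha x}\rho$. Since $0\le\lambda_p<1$, the hypothesis for a single $p$ gives
$$\sup_a\bar\rho([a,a+1]\times[0,1])<\infty.\tag{6.6}$$
Let $\varphi$ be the Fourier transform of a smooth, compactly supported function, and put $\psi(x)=e^{\alpha x}\varphi'(x)$. The function $\psi$ is entire. Two integrations by parts show that, for suitable $C$ and $\Omega$,
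$$|\psi^{(r)}(x)|\le C\Omega^re^{\alpha x}/(1+x^2),\qquad r\ge0,\ x\in\mathbb R.$$
By (6.6), the measures $\nu_r(B)=\int_{\mathbb R\times B}\psi^{(r)}(x)\,\rho(dx,dt)$ satisfy $\|\nu_r\|=O(\Omega^r)$.

For $p\in\mathcal P$ and $r\ge0$, Taylor's formula and Fubini's theorem give
$$\nu_r([0,1])+M_r(p)=\int\psi^{(r)}(x+\lambda_p(t))\,d\rho=b_p\int\Big(\alpha+\frac d{dy}\Big)^r\varphi'(y)\,dy=0.$$
By Lemma 6.1, every $\nu_r$ with $r\ge1$ vanishes on $(0,1]$. The last display with $r=1$ then shows that $\nu_1(\{0\})=0$. Thus $\nu_1=0$, that is,
$$\int(\varphi''+\alpha\varphi')(x)\,\bar\rho(dx,B)=0\qquad\text{for every Borel set }B\subset[0,1].$$

Apply this to the translates of $\varphi$. The function $u(y)=\int\varphi(x-y)\,\bar\rho(dx,B)$ solves $u''=\alpha u'$, and it is bounded by (6.6). Hence it is constant. Now take $\int\varphi=1$, replace $\varphi$ by $\varepsilon^{-1}\varphi(\cdot/\varepsilon)$ and let $\varepsilon\downarrow0$. By (6.6), the corresponding constant functions converge to $\bar\rho(\cdot,B)$ as distributions. So $\bar\rho(\cdot,B)$ is a multiple $\sigma(B)$ of Lebesgue measure. □

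PROOF OF THEOREM 3.1. (i) Necessity follows from (2.1). Conversely, assume (3.1), and let $\rho_j$ be the image of $z_j\,\mu(dz)$ under $T$. Condition (3.1) says that the image of $(z_j/\|z\|_p)\,\mu(dz)$ under $\|\cdot\|_p$ is $s^{-2}\,ds$. Equivalently, the image of $\rho_j$ under $x+\lambda_p(t)$ is Lebesgue measure. By Lemma 6.2 with $\alpha=0$, both $\rho_1$ and $\rho_2$ are invariant under translations of $x$.

Let $\beta_0,\beta_1,\beta_2$ be the images under $T$ of the restrictions of $\|z\|_\infty\,\mu(dz)$ to the cones $\{z_1=z_2\}$, $\{z_1>z_2\}$ and $\{z_1<z_2\}$. On $\{t=1\}$ we have $\rho_1=\beta_0$. On $\{t<1\}$ we have
$$\rho_1=\beta_1+t\beta_2,\qquad\rho_2=t\beta_1+\beta_2.$$
This system is invertible, so the three $\beta$'s are translation invariant. Since $T$ is injective on each cone, $\|z\|_\infty\,\mu(dz)$ is invariant under dilations. This means that $\mu$ is homogeneous. The argument also shows that $(\rho_1,\rho_2)$ determines $\mu$.

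(ii) Suppose that the defects tend to zero and that $\mu_{s_n}\to\mu$. Fix $p\in\mathcal P$. For all but countably many $s$ we have $\mu(\|z\|_p=s)=0$, and then the left-hand side of (3.1) equals $\lim\{1-D_{j,p}(ss_n)\}=1$. By left continuity, (3.1) holds for all $s$. Part (i) shows that $\mu$ is homogeneous.

Conversely, a homogeneous tail limit gives no mass to $\{\|z\|_p=1\}$ and satisfies (3.1). So if all tail limits are homogeneous, every sequence $s_n\to\infty$ has a subsequence along which $D_{j,p}(s_n)\to0$. □

PROOF OF THEOREM 3.2. If $F$ has a spectral measure, then (2.3) and (2.5) give (3.2).

Next we prove uniqueness. For an exponent measure, $\rho_j=dx\,\sigma_j(dt)$, where $\sigma_j$ is the probability measure of Remark 3.6. By (2.4),
$$H_j(p)=H_j(\infty)+\int\lambda_p\,d\sigma_j.\tag{6.7}$$
If two exponent measures have the same $H_j(p)$ on $\mathcal P$, then $\int\lambda_p\,d(\sigma_j-\sigma_j')$ is constant on $\mathcal P$. Apply Lemma 6.1 with $\nu_1=\sigma_j-\sigma_j'$ and $\nu_r=0$ for $r\ge2$. It gives $\sigma_j=\sigma_j'$ on $(0,1]$, and hence on $[0,1]$, as both are probability measures. Since $(\rho_1,\rho_2)$ determines $\mu$, the two exponent measures coincide.

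Finally, suppose that $A_{j,p}(s)\to a_{j,p}$ for all $p\in\mathcal P$ and $j=1,2$. Let $\mu$ be a tail limit. Every $\mu^c$ is a tail limit too, so $\mu^c(h_{j,p})=a_{j,p}$ for all $c>0$ by (2.3). For $0<c<c'$, Fubini's theorem gives
$$0=\mu^{c'}(h_{j,p})-\mu^c(h_{j,p})=\int_c^{c'}\Big\{\frac1s-\int_{\{\|z\|_p\ge s\}}\frac{z_j}{\|z\|_p}\,\mu(dz)\Big\}\,ds.$$
The integrand is left continuous, so (3.1) holds. By Theorem 3.1(i), $\mu$ is an exponent measure, and by (2.5) it has $H_j(p)=a_{j,p}$. By the uniqueness just proved, there is only one tail limit. □

PROOF OF THEOREM 3.3. (i) Suppose that $\|Y\|_p$ and $\|Y'\|_p$ have the same law for all $p\in\mathcal P$. Then $\Pr[Y=0]=\Pr[Y'=0]$. Let $\rho$ be the difference of the images under $T$ of the two laws, with the origin removed. For real $\omega\ne0$, apply (6.5) with $\zeta=\mathrm i\omega$ and $\nu(B)=\int e^{\mathrm i\omega x}\,\rho(dx,B)$. It gives $\nu=0$. Fourier uniqueness yields $\rho=0$, and $T(Y)$ determines $Y^*$.

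(ii) The hypothesis for one $p$ makes the family vaguely relatively compact as $s\to\infty$. Every limit point $\mu$ satisfies $\mu(\|z\|_p>u)=c_pu^{-\alpha}$ for $u>0$ and $p\in\mathcal P$, and so has no mass at infinity. By Lemma 6.2, its image under $T$ is $e^{-\alpha x}\,dx\,\sigma(dt)$, where $\int e^{\alpha\lambda_p}\,d\sigma=\alpha c_p$. By (6.5), these equations determine $\sigma$. Since $T$ is injective on $\{z_1\ge z_2\}$, the limit point is unique and homogeneous of order $-\alpha$. □

For the counterexamples, put $K_\zeta(p,t)=(e^{\zeta\lambda_p(t)}-1)/\zeta$ for $\zeta\ne0$, and $K_0(p,t)=\lambda_p(t)$.

LEMMA 6.3. *Let $\mathcal P\subset[1,\infty)$ satisfy $\sum_{p\in\mathcal P}1/p<\infty$, and let $\zeta\in\mathbb C$. The complex measures $\nu$ with compact support in $(0,1)$ such that $\int K_\zeta(p,t)\,\nu(dt)=0$ for all $p\in\mathcal P$ form an infinite-dimensional space.*

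PROOF. We use the following case of the Remez-type inequality of Borwein and Erdélyi (1997). If $0<\gamma_1<\gamma_2<\cdots$ and $\sum1/\gamma_m<\infty$, then there is a constant $c$ such that $\max_{[0,1]}|\phi|\le c\max_{[1/e,1]}|\phi|$ for all $\phi$ in the span of $1,x^{\gamma_1},x^{\gamma_2},\dots$. Complex coefficients are covered by doubling $c$.

Let $\phi(v)=\sum b_pe^{-pv}$ be a finite sum over $p\in\mathcal P$, and write $\|\phi\|_a=\max_{[a,a+1]}|\phi|$. Apply the inequality with exponents $p-1/2$ and $x=e^{-(v-a)}$. For a constant $c$ that depends only on $\mathcal P$,
$$|\phi(v)|\le c\,e^{-(v-a)/2}\|\phi\|_a,\qquad v\ge a>0.\tag{6.8}$$

Let $g(v)=\sum b_p\,pK_\zeta(p,e^{-v})$, and let $J\phi(v)=\int_v^\infty\phi$, so that $J$ divides $e^{-pv}$ by $p$. The binomial series gives
$$g(v)=\sum_{l\ge1}\frac{(-1)^{l-1}}l\phi_l(lv),\qquad\phi_l=\prod_{m=1}^{l-1}\Big(1-\frac\zeta mJ\Big)\phi.$$
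Each application of $J$ at most doubles the bound in (6.8). Moreover, $\prod_{m<l}(1+2|\zeta|/m)\le(el)^{2|\zeta|}$. Hence, for $v\ge a$,
$$|g(v)-\phi(v)|\le c\|\phi\|_a\sum_{l\ge2}(el)^{2|\zeta|}e^{-(l-1)a/2}\le\tfrac12\|\phi\|_a,$$
once $a$ is fixed large enough, independently of $\phi$. It follows that
$$\sup_{v\ge a}|g(v)|\le(c+\tfrac12)\|\phi\|_a\le(2c+1)\|g\|_a.$$

By the Hahn–Banach and Riesz theorems, for every $v>a+1$ there is a measure $\beta_v$ on $[a,a+1]$ with $g(v)=\int g\,d\beta_v$ for all such $g$. The measures $\delta_v-\beta_v$ are linearly independent. Their images under $v\mapsto e^{-v}$ have the required property. □

LEMMA 6.4. *Let $d\ge2$.*

(a) *Let $\mu$ be standardized and concentrated on $\{\min z_j\ge t_0\max z_j\}$ for some $t_0>0$. There is a law with standard Pareto marginals that coincides with $\mu$ outside $[0,1/t_0]^d$.*

(b) *Let $Y\ge0$ satisfy $x\Pr[Y_j\ge x]\to1$ for all $j$. Let $U$ be uniform on $[0,1]^d$ and independent of $Y$. The tail limits of the law of $Y+U$ are the vague limit points of $s\Pr[Y/s\in\cdot\,]$.*

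PROOF. (a) The restriction of $\mu$ to $\{\|z\|_\infty>1/t_0\}$ is concentrated on $(1,\infty)^d$. Its marginals are dominated by the standard Pareto law and agree with that law beyond $1/t_0$. The $d$ remainders have equal mass and are concentrated on $[1,1/t_0]$. Add any coupling of them.

(b) The marginals $F_j$ of $Y+U$ are continuous and satisfy $x\{1-F_j(x)\}\to1$. Hence, for every $\varepsilon>0$, there is a constant $C_\varepsilon$ with $|Z_j-Y_j|\le\varepsilon Y_j+C_\varepsilon$. This implies the claim. □

Log-periodic and slowly oscillating perturbations, which we use next, are familiar sources of counterexamples in regular variation; see Jacobsen et al. (2009) and Hult and Lindskog (2006).

PROOF OF THEOREM 3.4. (i) Take $\zeta=\mathrm i$ in Lemma 6.3 and impose two more linear conditions. We obtain $\nu$ with $\|\nu\|=1$ and support in some $[t_0,1)$, $t_0>0$, such that
$$\int e^{\mathrm i\lambda_p}\,d\nu=0\quad(p\in\mathcal P\cup\{\infty\}),\qquad\int\frac{1+t^{1+\mathrm i}}{1+t}\,d\nu=0,\tag{6.9}$$
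where $\lambda_\infty=0$. Define a nonnegative measure $\mu$ by
$$\mu(h)=\int_0^\infty\!\!\int\frac{h(r,rt)+h(rt,r)}{1+t}\,\big[|\nu|(dt)+\operatorname{Re}\{r^{-\mathrm i}\nu(dt)\}\big]\,\frac{dr}{r^2}.\tag{6.10}$$
Integration over $r$ gives
$$s\mu(z_j\ge s)=1+\operatorname{Re}\Big\{\frac{s^{-\mathrm i}}{1+\mathrm i}\int\frac{1+t^{1+\mathrm i}}{1+t}\,d\nu\Big\},$$
$$s\int_{\{\|z\|_p\ge s\}}\frac{z_j}{\|z\|_p}\,d\mu=1+\operatorname{Re}\Big\{\frac{s^{-\mathrm i}}{1+\mathrm i}\int e^{\mathrm i\lambda_p}\,d\nu\Big\}.$$
By (6.9), both equal one for $p\in\mathcal P\cup\{\infty\}$.

Let $F$ be given by Lemma 6.4(a). Its defects vanish for $s>2/t_0$ and these $p$. Its tail limits are the measures $\mu^c$, which arise from (6.10) on replacing $\nu$ by $c^{-\mathrm i}\nu$. None of them is homogeneous, because $\nu\ne0$.

(ii) Take $\zeta=0$ in Lemma 6.3. There is a real $\nu\ne0$ that annihilates the functions $\lambda_p$ for $p\in\mathcal P$, the constant $1$, and $t\log(1/t)/(1+t)$. Scale it so that its positive and negative parts $\nu^\pm$ are probability measures. Replacing the bracket in (6.10) by $\nu^\pm(dt)$ gives two distinct exponent measures. They have $\sigma_j=\nu^\pm$ and
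$$H_j(\infty)=\int\frac{t\log(1/t)}{1+t}\,\nu^\pm(dt).$$
Now apply (6.7). □

PROOF OF THEOREM 3.5. (i) Let $w$ have distinct positive coordinates with sum one. With $\tau$ ranging over the permutations of the coordinates, put
$$\mu(h)=\frac1{(d-1)!}\sum_\tau\int_0^\infty h(r\,\tau w)\{1+\operatorname{sgn}(\tau)\sin\log r\}\,\frac{dr}{r^2}.$$
Since $d\ge3$, the signs of the permutations that put a given coordinate in position $j$ sum to zero. Hence the image of $\mu$ under $z\mapsto(z_j,\|z\|_p)$ is unchanged if the sine term is deleted. Deleting it leaves an exponent measure. So $\mu$ is standardized and satisfies (3.1) for all $p\in[1,\infty]$ and $j\le d$, while no $\mu^c$ is homogeneous. Apply Lemma 6.4(a).

(ii) Consider the probability vectors
$$a=\frac{(4,2,1)}7,\qquad b=\frac{(8,1)}9,\qquad a'=\frac{(16,4,1)}{21},\qquad b'=\frac{(2,1)}3.$$
Both $a\otimes b$ and $a'\otimes b'$ are rearrangements of $(1,2,4,8,16,32)/63$. The function
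$$\eta_p(w)=\log\|w\|_p-\sum_jw_j\log w_j$$
is symmetric and is additive under tensor products of probability vectors. Therefore
$$\eta_p(a)+\eta_p(b)=\eta_p(a')+\eta_p(b'),\qquad p\in[1,\infty].\tag{6.11}$$

Pad the four vectors with zeros to length $d$. Let $Q$ be the law obtained by choosing $a$ or $b$ with equal probabilities and permuting the coordinates uniformly. Define $Q'$ in the same way from $a'$ and $b'$. Then $d\cdot Q$ and $d\cdot Q'$ are the $L_1$ spectral measures of two distinct exponent measures $\mu$ and $\mu'$. By (2.4), symmetry and (6.11),
$$\mu(h_{j,p})=\int\eta_p\,dQ=\int\eta_p\,dQ'=\mu'(h_{j,p}).$$

Let $R$ be standard Pareto, and put $\kappa(r)=\sin^2\{\log\log(er)\}$. Given $R$, let $W$ have law $\{1-\kappa(R)\}Q+\kappa(R)Q'$. Set $Y=d\cdot RW$. We have $\kappa(cr)-\kappa(r)\to0$ for every $c>0$. By dominated convergence, $x\Pr[Y_j\ge x]\to1$, and the limit points of $s\Pr[Y/s\in\cdot\,]$ are exactly the measures $(1-\kappa)\mu+\kappa\mu'$, $\kappa\in[0,1]$.

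By Lemma 6.4(b), these are the tail limits of a continuous exchangeable $F$. All are homogeneous, and all give the same integral to $h_{j,p}$. By (2.3), $A_{j,p}(s)$ converges. □

**7. Proofs of Theorems 4.1–4.2.** Let $\hat\mu_n=k^{-1}\sum_i\delta_{k\hat Z_i/n}$. Along any subsequence,
$$\mu_{n/k}\to\mu\ \text{ vaguely}\quad\Longrightarrow\quad\hat\mu_n\to\mu\ \text{ vaguely in probability}.\tag{7.1}$$
To see this, fix $x>0$. The index sets $\{i:k\hat Z_{ij}/n\ge x\}$ and $\{i:kZ_{ij}/n\ge x\}$ are nested, and both have $k/x+o_{\Pr}(k)$ elements. So for $B=[x,\infty]\times[y,\infty]$ with $x,y\ge0$ not both zero, $\hat\mu_n(B)$ differs by $o_{\Pr}(1)$ from $k^{-1}\#\{i:kZ_i/n\in B\}$. The latter has mean $\mu_{n/k}(B)$ and variance $O(1/k)$. Such sets determine vague convergence.

Let $\hat Q_p$ be $\hat\Phi_p$ divided by its total mass.

LEMMA 7.1. *If $\hat Q_p\to Q$ weakly in probability and $Q(f)=0$, then $\tilde Q_p\to Q$ weakly in probability.*

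PROOF. Passing to subsequences, we may assume almost sure convergence. Then $e_n:=\hat Q_p(f)\to0$. By symmetry, assume $e_n\ge0$.

Suppose that $f(\Theta_i)\le-\varepsilon$ for some $i\in I$. Then $(1-\delta)\hat Q_p+\delta\,\delta_{\Theta_i}$ is feasible for some $\delta\in[0,e_n/\varepsilon]$. The MELE weights minimize the Kullback–Leibler divergence of the uniform weights from a feasible vector. For large $n$, that minimum is therefore at most $-\log(1-e_n/\varepsilon)$. By Pinsker's inequality, $\tilde Q_p-\hat Q_p\to0$ in total variation along those $n$ for which such an $i$ exists.

If $Q\ne\delta_{\pi/4}$, then $Q$ charges both $\{f>\varepsilon\}$ and $\{f<-\varepsilon\}$ for some $\varepsilon>0$. So such an $i$ exists for all large $n$, and we are done.

If $Q=\delta_{\pi/4}$, fix any $\varepsilon>0$. When no such $i$ exists, $\tilde Q_p(f)=0$ implies $\tilde Q_p(|f|)\le2\varepsilon$. Combining the two cases, $\limsup\tilde Q_p(|f|)\le2\varepsilon$. Since $f$ vanishes only at $\pi/4$, it follows that $\tilde Q_p\to\delta_{\pi/4}$. □

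PROOF OF THEOREM 4.1. Let $F$ be asymptotically homogeneous. Every subsequence has a further subsequence along which $\mu_{n/k}$ converges to an exponent measure, with spectral measure $\Phi_p$, say. By (7.1), $\hat\Phi_p\to\Phi_p$ weakly in probability along it. By Lemma 7.1 and (2.1), the same is true of $\tilde\Phi_p$. This proves one implication.

Conversely, suppose that the two estimators agree asymptotically. Taking $g=w_{j,p}$ shows that $\hat\Phi_p(w_{j,p})\to1$ in probability for every intermediate sequence and every $p\in\mathcal P$.

Let $\mu=\lim\mu_{s_m}$ be a tail limit, and let $s>0$ satisfy $\mu(\|z\|_p=s)=0$. We may assume that $n_m=\lceil mss_m\rceil$ is strictly increasing. Choose an intermediate sequence with $k_{n_m}=m$ for all large $m$. Then $\mu_{n/k}\to\mu^s$ along $n_m$. By (7.1), $\hat\Phi_p(w_{j,p})$ converges in probability along $n_m$ to the left-hand side of (3.1), which therefore equals one. By left continuity this holds for all $s>0$. Theorem 3.1(i) shows that $\mu$ is homogeneous. □

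PROOF OF THEOREM 4.2. Applying (2.3) to the empirical law of the $\hat Z_i$ gives $\hat A_{j,p}=\hat\mu_n(h_{j,p})$. The first claim follows from (2.3), (7.1) and a subsequence argument.

The $L_1$ spectral measures form a weakly compact set. On it, the map
$$\Phi_1\mapsto\big(H_j(p_m):m\ge1,\ j=1,2\big)$$
is continuous by (2.4) and injective by Theorem 3.2. It is therefore a homeomorphism onto its image. All the $H_j(p)$ and $\hat A_{j,p}$ lie in $[0,4]$, because $h_{j,p}\le\mathbf 1(\|z\|_\infty\ge1/2)$.

If $F$ has a spectral measure, then the first claim and (3.2) show that (4.1), evaluated at the true $\Phi_1$, tends to zero in probability. The same holds for its value at the minimizer. By the triangle inequality, the image of $\check\Phi_1$ converges in probability to the image of $\Phi_1$. Continuity of the inverse map completes the proof. □
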